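# A Dual Support Condition Characterizing the Convex Subdifferential Sum Formula in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $f$ and $g$ be proper lower semi-continuous convex functions on a Banach space $X$ with $\operatorname{dom} f\cap\operatorname{dom} g\neq\emptyset$. The formula $\partial(f+g)(x)=\partial f(x)+\partial g(x)$ is known to hold when $E=\operatorname{Epi}f^*+\operatorname{Epi}g^*$ is weak\* closed. We replace closedness by a condition on the support points of the norm closure $\overline E$. The formula holds at $x\in\operatorname{dom} f\cap\operatorname{dom} g$ provided that the points of $\overline E$ supported by $(x,-1)$ lie in $E$, and that those supported by $(\xi,-1)$, for $\xi\in X''\setminus X$ near $x$, are covered by countably many weak\* compact subsets of $\overline E$. This can occur when $E$ is not norm closed and $\overline E$ is not weak\* closed. Moreover, the formula holds at all points if and only if the condition does. In every nonreflexive space, sufficiency is lost if the covering requirement is omitted, and necessity is lost if it is strengthened to inclusion in $E$. Applications are given to the strong conical hull intersection property and to cone-constrained convex programs.

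*Keywords:* Subdifferential sum formula, support points, necessary and sufficient conditions, strong CHIP, reflexivity

*Mathematics Subject Classification:* 46N10, 46B10, 90C25

## 1. Introduction

Many multiplier rules of convex optimization come down to splitting a subgradient of a sum. For proper lower semi-continuous convex functions $f,g:X\to\mathbb R\cup\{+\infty\}$ on a Banach space $X$, whose domains meet, the question is whether

$$\partial(f+g)(x)=\partial f(x)+\partial g(x),\qquad\forall x\in\operatorname{dom}f\cap\operatorname{dom}g.\tag{1}$$

The classical hypotheses are of interior-point type [1]. Burachik and Jeyakumar [7, Theorem 3.1] obtained (1) from the weaker assumption that $E=\operatorname{Epi}f^*+\operatorname{Epi}g^*$ is weak\* closed, and proved the converse for sublinear functions.

This closure condition has since been carried over to locally convex spaces and to compositions [5]. It characterizes the exact sum formula for all $\varepsilon$-subdifferentials [8], which is more than (1) asks. Weak\* lower semi-continuity of the infimal convolution $f^*\oplus g^*$ characterizes an asymptotic formula [3, 4], but does not imply (1) [3, Example 3.6]. Formula (1) itself can be restated as total Fenchel duality under all linear perturbations [16]. Closest to our work are the papers of Correa, Hantoute and Jourani [9] and of Correa, Hantoute and López [10]. They characterize approximate sum rules in the norm topology by a condition which amounts to weak\* closedness of the norm closure $\overline E$. In particular, (1) forces $\overline E$ to be weak\* closed [10, Proposition 1 and Theorem 5].

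Our aim is to derive the sum formula with no closedness assumption on $E$ and no weak\* closedness assumption on $\overline E$. For $\xi$ in the bidual $X''$, let $F_E(\xi)$ be the set of maximizers of $(v,r)\mapsto\xi(v)-r$ over $\overline E$. We show that the formula holds at $x\in\operatorname{dom}f\cap\operatorname{dom}g$ under the following *support condition*.

- **(S1)** $F_E(x)\subset E$.
- **(S2)** For some $\delta>0$, the set $\bigcup\{F_E(\xi)\mid \xi\in X''\setminus X,\ \|\xi-x\|<\delta\}$ is covered by countably many weak\* compact subsets of $\overline E$.

Both parts hold if $F_E(\xi)\subset E$ for all $\xi$ near $x$, so [7, Theorem 3.1] is a special case. The condition can hold at a point even when $f^*\oplus g^*$ is not lower semi-continuous and the condition of [9, 10] fails. Imposed at all points, it is equivalent to (1), with no sublinearity or reflexivity assumption. Necessity is a short consequence of the Brøndsted–Rockafellar theorem, and also follows from [10]. The new part is sufficiency, which rests on a local theorem about support points of convex sets in dual spaces.

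Section 2 fixes the notation and proves that theorem. Section 3 treats the sum formula and its consequences, including the strong conical hull intersection property (CHIP). Section 4 deals with multiplier rules for cone-constrained programs. Section 5 shows that each of two natural simplifications of (S2) is valid exactly in reflexive spaces.

## 2. Epigraphs and Their Support Points

All spaces are real Banach spaces. We write $X'$ and $X''$ for the dual and the bidual, and regard $X$ as a subspace of $X''$. For a subset $C$ of a dual space, $\overline C$ is its norm closure and $\operatorname{cl}C$ its weak\* closure. The closed unit ball of the dual space in question is $B$, and $d(C,Q)=\inf\{\|c-q\|\mid c\in C,\ q\in Q\}$. The symbols $\delta_D$, $\sigma_D$ and $N_D$ denote the indicator function, the support function and the normal cone of $D$. The biconjugate $h^{**}$ is defined on $X''$, and $\partial_\varepsilon h(x)=\{v\in X'\mid h^*(v)+h(x)\le v(x)+\varepsilon\}$.

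We use three classical theorems.

- *Krein–Šmulian* (see [13]). A convex subset of $X'$ is weak\* closed if it contains the limit of each of its bounded weak\* convergent nets.
- *Ekeland* [12]. If $\psi$ is continuous and bounded above on a nonempty complete metric space and $\kappa>0$, then there is a point $e$ with $\psi(e')-\psi(e)<\kappa\, d(e',e)$ for all $e'\ne e$.
- *Brøndsted–Rockafellar* [6]. If $h$ is proper, lower semi-continuous and convex, $\varepsilon,\lambda>0$ and $v\in\partial_\varepsilon h(x_0)$, then there are $x$ and $v'\in\partial h(x)$ with $\|x-x_0\|\le\varepsilon/\lambda$ and $\|v'-v\|\le\lambda$.

Let $h:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semi-continuous and convex. We say that $E\subset X'\times\mathbb R$ *represents* $h$ if $E$ is convex, $E+(\{0\}\times\mathbb R_+)\subset E$, and

$$h(x)=\sup\{v(x)-r\mid (v,r)\in E\},\qquad\forall x\in X.$$

In this case $\operatorname{cl}E$ is the epigraph of a proper weak\* lower semi-continuous convex function whose conjugate on $X$ is $h$. By the Fenchel–Moreau theorem,

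$$\operatorname{cl}E=\operatorname{Epi}h^*.\tag{2}$$

For any such $E$ we define $F_E(\xi)$, (S1) and (S2) as in the Introduction. The set $F_E(\xi)$ may be empty. For $x\in\operatorname{dom}h$, the maximizers of $(v,r)\mapsto v(x)-r$ over $\operatorname{Epi}h^*$ form the set

$$T_h(x)=\{(v,v(x)-h(x))\mid v\in\partial h(x)\},$$

and $F_E(x)=T_h(x)\cap\overline E$. Our task is to show that (S2) gives $T_h(x)\subset\overline E$.

In the next two results, $Y$ is a Banach space, $C\subset Y'$ is nonempty, convex and norm closed, and $Q\subset Y'$ is nonempty, convex and weak\* compact, with $d(C,Q)>0$. For $\rho>0$, let $\Sigma_\rho$ be the set of those $e\in C$ for which some $\eta\in Y''$ satisfies

$$\|\eta\|\le1,\qquad \eta(c-e)\le0\quad\forall c\in C,\qquad \eta(q-e)\ge\rho\quad\forall q\in Q.\tag{3}$$

The second assertion of the following lemma is Daneš's drop theorem [11] followed by a separation. We include its derivation from Ekeland's principle (cf. [18]).

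**Lemma 2.1.** *Each $\Sigma_\rho$ is norm closed. If $0<\rho<d(C,Q)$ and $c\in C$, then $(1-s)c+sb\in\Sigma_\rho$ for some $s\in[0,1]$ and $b\in Q+\rho B$.*

**Proof.** Suppose that $e_k\to e$ in norm and that $(e_k,\eta_k)$ satisfies (3). Then $(e,\eta)$ satisfies (3) for any weak\* cluster point $\eta$ of $(\eta_k)$. So $\Sigma_\rho$ is closed.

Put $W=Q+\rho B$. As $d(C,W)>0$, there is $\zeta\in Y''$ with $\gamma:=\inf_W\zeta-\sup_C\zeta>0$. The set $D=\operatorname{conv}(\{c\}\cup W)$ is weak\* compact, and hence norm closed and bounded. Let $L>0$ be its diameter. Ekeland's principle gives $e\in C\cap D$ such that

$$\zeta(e'-e)<(\gamma/L)\|e'-e\|,\qquad\forall e'\in (C\cap D)\setminus\{e\}.$$

If $e'=e+s(b-e)$ with $b\in W$ and $0<s\le1$, then $e'\in D\setminus\{e\}$ and $\zeta(e'-e)\ge s\gamma\ge(\gamma/L)\|e'-e\|$. Thus $e'\notin C$. Consequently $C$ misses the nonempty norm open convex set

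$$O=\{e+s(b-e)\mid 0<s\le1,\ b\in\operatorname{int}W\}.$$

Choose $\eta\in Y''$ of norm one with $\sup_C\eta\le\inf_O\eta$. Since $\overline O$ contains $e$ and $W$, we get $\eta(e)=\sup_C\eta\le\inf_Q\eta-\rho$. Hence $e\in\Sigma_\rho\cap D$. □

**Proposition 2.2.** *Suppose that $\bigcup_{\rho>0}\Sigma_\rho$ is covered by weak\* compact sets $K_n\subset C$, $n\in\mathbb N$. Then no bounded net in $C$ converges weak\* to a point of $Q$.*

**Proof.** Fix $0<\rho_0<d(C,Q)$ and let $\Sigma=\bigcup_{\rho>\rho_0}\Sigma_\rho$. By Lemma 2.1, $\Sigma\neq\emptyset$ and $\overline\Sigma\subset\Sigma_{\rho_0}\subset\bigcup_nK_n$. By Baire's theorem, some $K_n$ contains a nonempty relatively norm open subset of $\overline\Sigma$. That subset meets $\Sigma$, so there are $e\in\Sigma$ and $r>0$ with

$$\Sigma\cap(e+rB)\subset K_n.\tag{4}$$

We have $e\in\Sigma_\gamma$ for some $\gamma>\rho_0$. Let $\eta$ be a corresponding functional in (3), and note that $\gamma\le d(C,Q)$. Choose $\rho\in(\rho_0,\gamma)$, and put $W=Q+\rho B$ and $\kappa=\gamma-\rho$. Then

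$$\eta(b-e)\ge\kappa>0,\qquad\forall b\in W.\tag{5}$$

Suppose that a bounded net $(c_i)$ in $C$ converges weak\* to $z\in Q$. Let $M$ bound all the numbers $\|c_i-e\|$ and $\|b-e\|$, $b\in W$. Fix $t\in(0,1)$ with $tM(1+M/\kappa)\le r$. Applying Lemma 2.1 to $e+t(c_i-e)\in C$, we obtain $s_i\in[0,1]$, $b_i\in W$ and $e_i\in\Sigma_\rho\subset\Sigma$ such that

$$e_i-e=(1-s_i)t(c_i-e)+s_i(b_i-e).$$

By (3) and (5), $0\ge\eta(e_i-e)\ge-tM+s_i\kappa$. Therefore $s_i\le tM/\kappa$ and $\|e_i-e\|\le tM+s_iM\le r$. Now (4) gives $e_i\in K_n$.

Pass to a subnet along which $s_i\to s\in[0,1]$ and $b_i\to b\in W$ weak\*. Then $(e_i)$ converges weak\* to a point $\hat e\in K_n\subset C$ with

$$\hat e-e=(1-s)t(z-e)+s(b-e).$$

Since $z,b\in W$, (5) yields $\eta(\hat e-e)\ge((1-s)t+s)\kappa>0$. This contradicts (3). □

We next choose $Q$ so that the functionals in (3) point nearly in a prescribed direction. The cone used for this, and the estimate comparing two functionals, are standard devices from the work of Bishop and Phelps [2].

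**Theorem 2.3.** *Let $C\subset Y'$ be nonempty, convex and norm closed, and let $y\in Y\setminus\{0\}$ be bounded above on $C$. Suppose that, for some $\delta>0$, countably many weak\* compact subsets of $C$ cover all maximizers over $C$ of all $\eta\in Y''\setminus Y$ with $\|\eta-y\|<\delta$. Then every maximizer of $y$ over $\operatorname{cl}C$ belongs to $C$.*

**Proof.** After rescaling $y$ and $\delta$, assume that $\|y\|=1$. Let $m=\sup_Cy$ and fix $0<\varepsilon<\min\{1/9,\delta/16\}$. Define

$$P=\{p\in Y'\mid p(y)+\varepsilon\|p\|\le0\},\qquad D=\overline{C+P}.$$

Then $P$ is a weak\* closed convex cone, $D$ is convex, $D+P\subset D$, and

$$\varepsilon\|p\|\le m-(c+p)(y),\qquad\forall c\in C,\ p\in P.\tag{6}$$

We claim that $D$ is weak\* closed. Let $w$ be the weak\* limit of a bounded net in $D$. By norm approximation, $w$ is also the weak\* limit of a bounded net $(c_i+p_i)$ with $c_i\in C$ and $p_i\in P$. By (6), both $(p_i)$ and $(c_i)$ are bounded. Along a subnet, $p_i\to p_0\in P$ and $c_i\to z:=w-p_0$ weak\*. In view of the Krein–Šmulian theorem and the inclusion $D+P\subset D$, it suffices to prove that $z\in D$.

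Suppose that $z\notin D$. Fix $c_0\in C$, and put

$$R=\|z-c_0\|/\varepsilon>0,\qquad Q=z-(P\cap RB).$$

The set $Q$ is convex and weak\* compact, it contains $z$, and $d(C,Q)\ge d(\{z\},D)>0$. Let $e\in\Sigma_\rho$ for some $\rho>0$, and rescale the functional $\eta$ of (3) to have norm one. Then $\eta(e)=\sup_C\eta<\inf_Q\eta$. As $z\in Q\cap\operatorname{cl}C$, we have $\eta\notin Y$. Moreover, the inequality $\eta(c_0)<\eta(z-Rp)$ gives

$$\eta(p)\le\varepsilon,\qquad\forall p\in P\cap B.\tag{7}$$

Choose $a\in Y'$ with $\|a\|=a(y)=1$. If $k\in B$ and $k(y)=0$, then $\pm k-2\varepsilon a\in P\cap 2B$, so (7) gives $|\eta(k)|\le4\varepsilon$. Taking $k=\frac12(u-u(y)a)$ with $u\in B$, we get

$$\|\eta-\eta(a)y\|\le8\varepsilon.$$

In particular $|\eta(a)|\ge1-8\varepsilon>\varepsilon$. Since $-a\in P\cap B$, (7) also gives $\eta(a)\ge-\varepsilon$. Hence $1-8\varepsilon\le\eta(a)\le1$ and $\|\eta-y\|\le16\varepsilon<\delta$.

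By hypothesis, then, $\bigcup_{\rho>0}\Sigma_\rho$ is covered by countably many weak\* compact subsets of $C$. As $c_i\to z\in Q$, this contradicts Proposition 2.2. The claim follows, and so $\operatorname{cl}C\subset D$.

Finally, let $z$ maximize $y$ over $\operatorname{cl}C$, so that $z(y)=m$. Then $z$ is the norm limit of a sequence $c_n+p_n$ with $c_n\in C$ and $p_n\in P$. By (6), $\|p_n\|\to0$. Thus $z\in C$. □

**Remark 2.4.** Countable covers by weak\* compact sets also appear in the theorem of Fonf and Lindenstrauss on boundaries [14]. There one starts from a weak\* compact convex set and covers a subset on which every element of $Y$ attains its maximum. In Theorem 2.3 only maximizers of functionals outside $Y$ are covered, and they are taken over $C$ and not over $\operatorname{cl}C$.

**Theorem 2.5.** *Let $E$ represent a proper lower semi-continuous convex function $h$ on $X$.*

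(a) *If* (S2) *holds at $x\in\operatorname{dom}h$, then $F_E(x)=T_h(x)$. If* (S1) *also holds at $x$, then $T_h(x)\subset E$.*

(b) (S2) *holds at every $x\in\operatorname{dom}h$ if and only if $\overline E=\operatorname{Epi}h^*$.*

(c) $T_h(x)\subset E$ *for every $x\in\operatorname{dom}h$ if and only if* (S1) *and* (S2) *hold at every $x\in\operatorname{dom}h$.*

**Proof.** (a) Take $Y=X\times\mathbb R$, $C=\overline E$ and $y=(x,-1)$, and let $\delta$ be as in (S2). If $\eta=(\xi,-\alpha)\in Y''\setminus Y$ is close enough to $y$, then $\alpha>0$, $\xi/\alpha\notin X$ and $\|\xi/\alpha-x\|<\delta$. The maximizers of $\eta$ over $C$ form the set $F_E(\xi/\alpha)$. Theorem 2.3 and (2) now give $T_h(x)\subset\overline E$, and (a) follows.

Before proving (b) and (c), we show that

$$T_h(x)\subset\overline E\quad\forall x\in\operatorname{dom}h\qquad\Longrightarrow\qquad\overline E=\operatorname{Epi}h^*.\tag{8}$$

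Let $v\in\operatorname{dom}h^*$ and $\varepsilon>0$, and choose $x_0$ with $v\in\partial_\varepsilon h(x_0)$. For $\lambda>0$, take $x$ and $v'$ from the Brøndsted–Rockafellar theorem. Then

$$v'(x)-h(x)\le h^*(v)+\lambda\|x\|\le h^*(v)+\lambda\|x_0\|+\varepsilon,$$

so $(v',h^*(v)+\lambda\|x_0\|+\varepsilon)\in\overline E$. Letting $\lambda\downarrow0$ and then $\varepsilon\downarrow0$, we obtain $(v,h^*(v))\in\overline E$. This proves (8).

(b) One implication follows from (a) and (8). Conversely, if $\overline E=\operatorname{Epi}h^*$, then the weak\* compact sets $\overline E\cap nB$ cover $\overline E$.

(c) Sufficiency is (a). If $T_h(x)\subset E$ for all $x\in\operatorname{dom}h$, then (S1) holds because $F_E(x)\subset T_h(x)$, and (S2) holds by (8) and (b). □

## 3. The Sum Formula under the Support Condition

We now apply Theorem 2.5 to a sum and compare the outcome with closure conditions. Call $(f,g)$ an *admissible pair* if $f,g:X\to\mathbb R\cup\{+\infty\}$ are proper, lower semi-continuous and convex, and $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$. For such a pair, $E$ denotes $\operatorname{Epi}f^*+\operatorname{Epi}g^*$. We have

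$$\sup\{\xi(v)-r\mid(v,r)\in E\}=f^{**}(\xi)+g^{**}(\xi),\qquad\forall\xi\in X''.\tag{9}$$

In particular, $E$ represents $f+g$.

**Theorem 3.1.** *Let $(f,g)$ be an admissible pair on a Banach space $X$.*

(a) *If $E$ satisfies* (S1) *and* (S2) *at $x\in\operatorname{dom}f\cap\operatorname{dom}g$, then $\partial(f+g)(x)=\partial f(x)+\partial g(x)$.*

(b) *Formula* (1) *holds if and only if $E$ satisfies* (S1) *and* (S2) *at every point of $\operatorname{dom}f\cap\operatorname{dom}g$.*

**Proof.** Let $h=f+g$ and $x\in\operatorname{dom}h$. As in the proof of [7, Theorem 3.1],

$$v\in\partial f(x)+\partial g(x)\iff(v,v(x)-h(x))\in E.\tag{10}$$

Indeed, if $u\in\partial f(x)$ and $w\in\partial g(x)$, then $(u,u(x)-f(x))\in\operatorname{Epi}f^*$ and $(w,w(x)-g(x))\in\operatorname{Epi}g^*$. Conversely, let $(v,v(x)-h(x))=(u,\alpha)+(w,\beta)$ with $f^*(u)\le\alpha$ and $g^*(w)\le\beta$. The numbers $\alpha+f(x)-u(x)$ and $\beta+g(x)-w(x)$ are nonnegative and have sum zero. Both therefore vanish, so $u\in\partial f(x)$ and $w\in\partial g(x)$.

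The inclusion $\partial f(x)+\partial g(x)\subset\partial h(x)$ always holds. By (10), equality holds if and only if $T_h(x)\subset E$. Both assertions now follow from Theorem 2.5. □

The next result gives a simple way to verify the support condition.

**Proposition 3.2.** *Let $(f,g)$ be an admissible pair and $x\in\operatorname{dom}f\cap\operatorname{dom}g$. Suppose that*

$$F_E(\xi)\subset E\quad\text{for all }\xi\text{ in a norm neighbourhood of }x\text{ in }X''.\tag{11}$$

*Then* (S1) *and* (S2) *hold at $x$, and so $\partial(f+g)(x)=\partial f(x)+\partial g(x)$.*

**Proof.** Condition (S1) is part of (11). Condition (S2) follows because $E$ is the union of the weak\* compact sets $(\operatorname{Epi}f^*\cap nB)+(\operatorname{Epi}g^*\cap nB)$. □

Under the hypothesis of [7] we have $\overline E=E$, so (11) is automatic. In the following example, $E$ is not norm closed and $\overline E$ is not weak\* closed. Nevertheless (11) holds at exactly those points where the sum formula does.

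**Example 3.3.** Let $X=c_0\times\mathbb R$, $f(x,t)=\sup_{n\ge1}(x_n-nt)$ and $g=\delta_{c_0\times\{0\}}$. The function $f$ is sublinear, and $f^*$ is the indicator function of

$$\partial f(0)=\Big\{(u,w)\in\ell_1\times\mathbb R\ \Big|\ u\ge0,\ \sum u_n=1,\ \sum nu_n+w\le0\Big\}.$$

The inclusion $\supset$ is immediate, since $f(x,t)=+\infty$ for $t<0$. For the converse, let $(u,w)\in\partial f(0)$ and let $e_n$ be the unit vectors. Testing at $(-e_n,0)$ and $(e_1+\dots+e_N,0)$ gives $u\ge0$ and $\sum u_n\le1$. Testing at $(\sum_{n\le N}(n-k)e_n,1)$ with $N\ge k\ge0$, and letting $N\to\infty$, gives

$$\sum nu_n+w\le-k\Big(1-\sum u_n\Big),\qquad k=0,1,2,\dots$$

The remaining two requirements follow.

Put $\Delta=\{u\in\ell_1\mid u\ge0,\ \sum u_n=1\}$ and $U=\{u\in\Delta\mid\sum nu_n<\infty\}$. Since $g^*=\delta_{\{0\}\times\mathbb R}$,

$$E=U\times\mathbb R\times\mathbb R_+,\qquad\overline E=\Delta\times\mathbb R\times\mathbb R_+.$$

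Thus $E\neq\overline E$, and $f^*\oplus g^*=\delta_{U\times\mathbb R}$ is not even norm lower semi-continuous. As $e_n\to0$ weak\* in $\ell_1$, the set $\overline E$ is not weak\* closed.

Consider a point $(x,0)$ with $m:=\sup_nx_n>0$. Let $(\xi,\tau)\in\ell_\infty\times\mathbb R$ with $\|\xi-x\|<m/3$, and let $(u,w,r)\in F_E(\xi,\tau)$. Then $u$ is carried by $\{n\mid\xi_n=\sup_k\xi_k\}$, which is contained in the finite set $\{n\mid x_n>m/3\}$. Hence $u\in U$, and (11) holds at $(x,0)$.

At the remaining points of $\operatorname{dom}f\cap\operatorname{dom}g$ we have $\sup_nx_n=0$. There the formula fails: $0\in\partial(f+g)(x,0)$, whereas $\partial f(x,0)+\partial g(x,0)\subset U\times\mathbb R$. □

A subgradient of $f+g$ need not be a subgradient of $f^{**}+g^{**}$. Even so, the sum formula descends from the bidual. Any qualification that gives the formula for the biconjugates near $x$ is therefore a qualification for $f$ and $g$ at $x$.

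**Corollary 3.4.** *Let $(f,g)$ be an admissible pair and $x\in\operatorname{dom}f\cap\operatorname{dom}g$. Suppose that $\partial(f^{**}+g^{**})(\xi)=\partial f^{**}(\xi)+\partial g^{**}(\xi)$ in $X'''$ for all $\xi\in\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}$ in a norm neighbourhood of $x$. Then $\partial(f+g)(x)=\partial f(x)+\partial g(x)$.*

**Proof.** Let $\xi$ lie in the neighbourhood and let $(v,r)\in F_E(\xi)$. By (9), $f^{**}(\xi)+g^{**}(\xi)=\xi(v)-r$ and $v\in\partial(f^{**}+g^{**})(\xi)$. Write $v=\hat u+\hat w$ with $\hat u\in\partial f^{**}(\xi)$ and $\hat w\in\partial g^{**}(\xi)$. Let $u$ and $w$ be the restrictions of $\hat u$ and $\hat w$ to $X$. Then $u+w=v$ and

$$f^*(u)\le\hat u(\xi)-f^{**}(\xi),\qquad g^*(w)\le\hat w(\xi)-g^{**}(\xi).$$

The right-hand sides add up to $r$, so $(v,r)\in E$. Proposition 3.2 applies. □

Condition (S2) on its own allows the weak\* closure in the formula of Hiriart-Urruty and Phelps [15] to be replaced by the norm closure at a given point. It also gives a new criterion for the biconjugate identity studied in [10].

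**Corollary 3.5.** *Let $(f,g)$ be an admissible pair. If* (S2) *holds at $x\in\operatorname{dom}f\cap\operatorname{dom}g$, then*

$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\overline{\partial_\varepsilon f(x)+\partial_\varepsilon g(x)}.$$

*Moreover,* (S2) *holds at all such $x$ if and only if $(f+g)^{**}=f^{**}+g^{**}$ on $X''$.*

**Proof.** Let $h=f+g$. The inclusion $\supset$ holds because the closed set $\partial_{2\varepsilon}h(x)$ contains $\partial_\varepsilon f(x)+\partial_\varepsilon g(x)$. If $v\in\partial h(x)$, Theorem 2.5(a) gives $(u_n,\alpha_n)\in\operatorname{Epi}f^*$ and $(w_n,\beta_n)\in\operatorname{Epi}g^*$ whose sums converge in norm to $(v,v(x)-h(x))$. The nonnegative numbers $\alpha_n+f(x)-u_n(x)$ and $\beta_n+g(x)-w_n(x)$ then tend to zero. This proves $\subset$.

The set $\overline E$ is the epigraph of a proper norm lower semi-continuous convex function on $X'$, whose conjugate is $f^{**}+g^{**}$ by (9). By the Fenchel–Moreau theorem, this function equals $h^*$ if and only if $h^{**}=f^{**}+g^{**}$. Now use Theorem 2.5(b). □

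A family $(C_i)_{i\in I}$ of closed convex sets with intersection $A$ has the *strong CHIP* at $x\in A$ if $N_A(x)=\sum_iN_{C_i}(x)$. Here $\sum_i$ denotes the set of all finite sums. Weak\* closedness of $\sum_i\operatorname{Epi}\sigma_{C_i}$ is a known sufficient condition [7, 17]. The support condition gives a characterization, for an arbitrary nonempty index set.

**Corollary 3.6.** *Let $C_i\subset X$, $i\in I$, be closed convex sets with $A=\bigcap_iC_i\ne\emptyset$, and let $E=\sum_i\operatorname{Epi}\sigma_{C_i}$. If $E$ satisfies* (S1) *and* (S2) *at $x\in A$, then the family has the strong CHIP at $x$. It has the strong CHIP at all points of $A$ if and only if* (S1) *and* (S2) *hold at all points of $A$.*

**Proof.** The convex cone $E$ represents $\delta_A$. For $x\in A$, the argument for (10), applied to finitely many summands, shows that $(v,v(x))\in E$ if and only if $v\in\sum_iN_{C_i}(x)$. Apply Theorem 2.5. □

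## 4. Optimal Solutions of Cone-Constrained Programs

Theorem 2.5 also yields a constraint qualification. For $v\in X'$, consider the problem $(P_v)$:

$$\text{minimize } f(x)-v(x)\quad\text{subject to } x\in D,\ -G(x)\in S.$$

Here $f$ is proper, lower semi-continuous and convex, $D\subset X$ is closed and convex, $S$ is a closed convex cone in a Banach space $Z$, and $G:X\to Z$ is continuous and $S$-convex. Let $A$ be the feasible set, and assume that $A\cap\operatorname{dom}f\ne\emptyset$. With $S^+=\{\lambda\in Z'\mid\lambda(s)\ge0\ \forall s\in S\}$, put

$$M=\operatorname{Epi}f^*+\bigcup_{\lambda\in S^+}\operatorname{Epi}(\lambda\circ G)^*+\operatorname{Epi}\sigma_D.$$

We say that the *multiplier rule* holds at $a\in A\cap\operatorname{dom}f$ if, for every $v\in X'$, the point $a$ solves $(P_v)$ exactly when some $\lambda\in S^+$ satisfies

$$v\in\partial f(a)+\partial(\lambda\circ G)(a)+N_D(a),\qquad\lambda(G(a))=0.\tag{12}$$

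**Theorem 4.1.** *Under the above assumptions, the multiplier rule holds at each $a\in A\cap\operatorname{dom}f$ at which $M$ satisfies* (S1) *and* (S2). *It holds at all points of $A\cap\operatorname{dom}f$ if and only if $M$ satisfies* (S1) *and* (S2) *at all these points.*

**Proof.** The union in the definition of $M$ is the projection onto $X'\times\mathbb R$ of the weak\* closed convex cone

$$\{(\lambda,w,\beta)\in S^+\times X'\times\mathbb R\mid w(x)-\beta\le\lambda(G(x))\ \ \forall x\in X\}.\tag{13}$$

Hence $M$ is convex. Moreover,

$$\sup_{(v,r)\in M}(v(x)-r)=f(x)+\sup_{\lambda\in S^+}\lambda(G(x))+\delta_D(x)=f(x)+\delta_A(x).$$

So $M$ represents $h=f+\delta_A$. The point $a$ solves $(P_v)$ if and only if $v\in\partial h(a)$.

We claim that (12) holds for some $\lambda\in S^+$ if and only if $(v,v(a)-f(a))\in M$. The forward implication follows as in (10). Conversely, write $(v,v(a)-f(a))=(u,\alpha)+(w,\beta)+(q,\gamma)$ according to the definition of $M$, with $(w,\beta)\in\operatorname{Epi}(\lambda\circ G)^*$. The four numbers

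$$\alpha+f(a)-u(a),\qquad\beta+\lambda(G(a))-w(a),\qquad\gamma-q(a),\qquad-\lambda(G(a))$$

are nonnegative and have sum zero. They all vanish, which gives (12).

Since $M\subset\operatorname{Epi}h^*$, the claim shows that the multiplier rule holds at $a$ if and only if $T_h(a)\subset M$. Theorem 2.5 completes the proof. □

**Remark 4.2.** By (13), $M$ is a countable union of weak\* compact sets. The multiplier rule therefore holds at $a$ whenever $F_M(\xi)\subset M$ for all $\xi\in X''$ near $a$. This contains [7, Theorem 4.2], where both $M$ and the sum of its last two terms are assumed to be weak\* closed.

## 5. The Covering Condition and Reflexivity

One might hope to simplify Theorem 3.1(b), either by omitting (S2) or by replacing the support condition with (11). We show that neither is possible in any nonreflexive space.

We use James's theorem that every nonreflexive Banach space carries a continuous linear functional which does not attain its norm. We also use two standard facts: a nonreflexive space has a separable nonreflexive closed subspace, and a separable space has an equivalent norm whose dual norm is strictly convex (see [13]). The conditions under discussion are unaffected by equivalent renorming.

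**Theorem 5.1.** *For a Banach space $X$, the following are equivalent.*

(i) *$X$ is reflexive.*

(ii) *Every admissible pair which satisfies* (S1) *at all points of $\operatorname{dom}f\cap\operatorname{dom}g$ satisfies* (1).

(iii) *Every admissible pair which satisfies* (1) *satisfies* (11) *at all points of $\operatorname{dom}f\cap\operatorname{dom}g$.*

**Proof.** Suppose that $X$ is reflexive. Then (S2) is vacuous, so Theorem 3.1 gives (ii). If (1) holds, then $F_E(\xi)\subset E$ for $\xi\in\operatorname{dom}f\cap\operatorname{dom}g$, while $F_E(\xi)=\emptyset$ for all other $\xi\in X$. This gives (iii). From now on, let $X$ be nonreflexive.

*Failure of* (ii). Write $X=Z\times\mathbb R$ with $Z$ nonreflexive. Choose $\ell\in Z'$ of norm one which does not attain its norm, and $\zeta\in Z''$ with $\|\zeta\|=\zeta(\ell)=1$. Define

$$f(z,t)=\begin{cases}-\sqrt t&\text{if }\|z\|\le t,\\+\infty&\text{otherwise,}\end{cases}\qquad g=\delta_{\{(z,t)\,\mid\,\ell(z)=t\}}.$$

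Then $\operatorname{dom}f\cap\operatorname{dom}g=\{0\}$, $\partial(f+g)(0)=X'$ and $\partial f(0)=\emptyset$. So (1) fails.

Let $\xi=(\zeta,1)$ and $t>0$. Goldstine's theorem gives $f^{**}(t\xi)\le-\sqrt t$. Also $g^{**}(t\xi)=0$, because $g^*$ is the indicator function of $\mathbb R(\ell,-1)$. A point $(v,r)\in F_E(0)$ would have $r=0$, and by (9) it would satisfy $t\xi(v)\le-\sqrt t$ for all $t>0$. This is impossible. Hence $F_E(0)=\emptyset$, and (S1) holds.

*Failure of* (iii). Choose a separable nonreflexive closed subspace $X_0$ of $X$, and write $X_0=Z\times\mathbb R$. Renorm $Z$ so that $Z'$ is strictly convex, and then choose $\ell$ and $\zeta$ as above. Take unit vectors $z_m\in Z$ such that $\varepsilon_m:=1-\ell(z_m)$ lies in $(0,1/16]$ and tends to zero. For $k,m\ge1$, put $\alpha_k=2^{-k}$ and

$$a_{k,m}(v)=\alpha_kv(z_m)-\alpha_k^2\big(\tfrac12-2\varepsilon_m\big),\qquad v\in Z'.$$

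Define, on $Z'\times\mathbb R$,

$$\varphi(v,\lambda)=\max\Big\{\tfrac12\|v\|^2,\ \sup_{k,m}\big(a_{k,m}(v)-\lambda\alpha_k^2\varepsilon_m/m\big)\Big\}.$$

This function is finite, convex and weak\* lower semi-continuous. So $\varphi=f_0^*$ for a proper lower semi-continuous convex function $f_0$ on $X_0$. With $g_0=\delta_{Z\times\{0\}}$, we have

$$E_0:=\operatorname{Epi}f_0^*+\operatorname{Epi}g_0^*=\{(v,\mu,r)\mid\varphi(v,\lambda)\le r\text{ for some }\lambda\in\mathbb R\}.$$

To compute $E_0$, let $d_{k,m}(v)=a_{k,m}(v)-\frac12\|v\|^2$. Then

$$d_{k,m}(v)\le\alpha_k^2\Big(2\varepsilon_m-\tfrac12\big(\|v\|/\alpha_k-1\big)^2\Big),\qquad d_{k,m}(\alpha_k\ell)=\alpha_k^2\varepsilon_m.\tag{14}$$

For $\lambda\ge0$, the first relation gives

$$0\le\varphi(v,\lambda)-\tfrac12\|v\|^2\le2\sup_{m>\lambda/2}\varepsilon_m.$$

Thus $\inf_\lambda\varphi(v,\lambda)=\frac12\|v\|^2$. For $v=\alpha_k\ell$ the infimum is not attained, as we see by taking $m>\lambda$ and using the second relation.

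Suppose now that $v$ is none of the points $\alpha_k\ell$. By (14), $d_{k,m}(v)>0$ implies

$$\big|\|v\|/\alpha_k-1\big|<2\sqrt{\varepsilon_m}\le\tfrac12,$$

which allows only finitely many $k$. If, for one of them, $d_{k,m}(v)>0$ held for infinitely many $m$, then $v'=v/\alpha_k$ would have norm one and would satisfy $v'(z_m)>1-2\varepsilon_m$ for these $m$. This would give $\|v'+\ell\|=2$, and so $v'=\ell$ by strict convexity. Therefore $d_{k,m}(v)>0$ for only finitely many pairs $(k,m)$, and the infimum is attained for all large $\lambda$. We conclude that

$$E_0=\{(v,\mu,r)\mid r\ge\tfrac12\|v\|^2\}\setminus\{(\alpha_k\ell,\mu,\tfrac12\alpha_k^2)\mid k\ge1,\ \mu\in\mathbb R\}.\tag{15}$$

In particular, $h_0=f_0+g_0$ equals $\frac12\|z\|^2$ on $Z\times\{0\}$ and $+\infty$ elsewhere. If $(v,\mu)\in\partial h_0(z,0)$, then $v(z)=\|v\|^2=\|z\|^2$. Since $\ell$ does not attain its norm, $v$ is none of the points $\alpha_k\ell$. By (15) and (10), the pair $(f_0,g_0)$ satisfies (1). On the other hand, $\xi_k=(\alpha_k\zeta,0)$ tends to $0$ in norm, and

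$$(\alpha_k\ell,0,\tfrac12\alpha_k^2)\in F_{E_0}(\xi_k)\setminus E_0.$$

So (11) fails at $0$.

Finally, extend $f_0$ and $g_0$ by $+\infty$ to functions $f$ and $g$ on $X$. Let $\pi:X'\to X_0'$ be the restriction map, which is surjective, and let $\Pi(v,r)=(\pi v,r)$. Then $f^*=f_0^*\circ\pi$ and $g^*=g_0^*\circ\pi$. It follows that $E=\Pi^{-1}(E_0)$ and, by (15), that $\overline E=\Pi^{-1}(\overline{E_0})$. Also,

$$T_{f+g}(x)=\Pi^{-1}(T_{h_0}(x))\quad\forall x\in\operatorname{dom}h_0,\qquad F_E(\xi_k\circ\pi)=\Pi^{-1}(F_{E_0}(\xi_k)).$$

Hence $(f,g)$ satisfies (1), while (11) fails at $0$. □

**Remark 5.2.** The second construction gives, in every nonreflexive space, a pair which satisfies the support condition at all points although $E$ is not norm closed. Note also that Theorem 3.1(b) asserts the necessity of (S2) only when the sum formula holds at all points. In a reflexive space $\overline E=\operatorname{cl}E$, and (10) shows that (S1) characterizes the formula at each point separately.

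## References

[1] H. Attouch, H. Brézis: Duality for the sum of convex functions in general Banach spaces, in: *Aspects of Mathematics and its Applications*, North-Holland, Amsterdam (1986) 125–133.

[2] E. Bishop, R. R. Phelps: The support functionals of a convex set, *Proc. Sympos. Pure Math.* 7 (1963) 27–35.

[3] J. M. Borwein, R. S. Burachik, L. Yao: Conditions for zero duality gap in convex programming, *J. Nonlinear Convex Anal.* 15 (2014) 167–190; arXiv:1211.4953.

[4] R. I. Boţ, S.-M. Grad: Lower semicontinuous type regularity conditions for subdifferential calculus, *Optim. Methods Softw.* 25 (2010) 37–48.

[5] R. I. Boţ, G. Wanka: A weaker regularity condition for subdifferential calculus and Fenchel duality in infinite dimensional spaces, *Nonlinear Anal.* 64 (2006) 2787–2804.

[6] A. Brøndsted, R. T. Rockafellar: On the subdifferentiability of convex functions, *Proc. Amer. Math. Soc.* 16 (1965) 605–611.

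[7] R. S. Burachik, V. Jeyakumar: A dual condition for the convex subdifferential sum formula with applications, *J. Convex Analysis* 12 (2005) 279–290.

[8] R. S. Burachik, V. Jeyakumar, Z.-Y. Wu: Necessary and sufficient conditions for stable conjugate duality, *Nonlinear Anal.* 64 (2006) 1998–2006.

[9] R. Correa, A. Hantoute, A. Jourani: Characterizations of convex approximate subdifferential calculus in Banach spaces, *Trans. Amer. Math. Soc.* 368 (2016) 4831–4854.

[10] R. Correa, A. Hantoute, M. A. López: Convex regularization and subdifferential calculus, arXiv:2410.01436 (2024).

[11] J. Daneš: A geometric theorem useful in nonlinear functional analysis, *Boll. Un. Mat. Ital.* (4) 6 (1972) 369–375.

[12] I. Ekeland: On the variational principle, *J. Math. Anal. Appl.* 47 (1974) 324–353.

[13] M. Fabian, P. Habala, P. Hájek, V. Montesinos, V. Zizler: *Banach Space Theory*, Springer, New York (2011).

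[14] V. P. Fonf, J. Lindenstrauss: Boundaries and generation of convex sets, *Israel J. Math.* 136 (2003) 157–172.

[15] J.-B. Hiriart-Urruty, R. R. Phelps: Subdifferential calculus using $\varepsilon$-subdifferentials, *J. Funct. Anal.* 118 (1993) 154–166.

[16] C. Li, D. Fang, G. López, M. A. López: Stable and total Fenchel duality for convex optimization problems in locally convex spaces, *SIAM J. Optim.* 20 (2009) 1032–1051.

[17] C. Li, K. F. Ng, T. K. Pong: The SECQ, linear regularity, and the strong CHIP for an infinite system of closed convex sets in normed linear spaces, *SIAM J. Optim.* 18 (2007) 643–665.

[18] J.-P. Penot: The drop theorem, the petal theorem and Ekeland's variational principle, *Nonlinear Anal.* 10 (1986) 813–822.
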